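# The Cost of Eliminating Parameters from Interval Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric Interval Markov Chains (pIMCs) are known to be strictly more succinct than Interval Markov Chains (IMCs), because some pIMCs have no equivalent IMC. We ask how large an equivalent IMC has to be when one exists. The two usual semantics give opposite answers. Under the once-and-for-all semantics, it need never be larger than the pIMC, and its existence is decidable. Under the at-every-step semantics, when intervals may have open ends, no computable function bounds its size, even for one parameter and affine endpoints. We also prove that, under the at-every-step semantics, entailment, equivalence and the existence of an equivalent IMC are undecidable for one parameter, affine endpoints and closed intervals only.

## 1 Introduction

An Interval Markov Chain (IMC) [11] specifies a set of Markov chains by giving an interval for each transition probability. In a Parametric Interval Markov Chain (pIMC) [5], the endpoints may depend on parameters. Two semantics are in common use. In the *once-and-for-all* semantics, an implementation picks one distribution for each state of the specification. In the *at-every-step* semantics, it may have any finite structure, provided that the specification simulates it.

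Work on pIMCs has concentrated on consistency and reachability [1,5,15]. Bart, Delahaye, Lime, Monfroy and Truchet [1] show that the two semantics agree on extremal reachability probabilities. They also define entailment, equivalence and succinctness, and show that pIMCs are strictly more succinct than IMCs under both semantics. Their separating examples have no equivalent IMC of any size, so they leave open whether parameters can shorten a specification that could be written without them. Entailment, also called thorough refinement, is EXPTIME-complete for IMCs under the at-every-step semantics [4]. It has also been studied for modal transition systems with Boolean parameters [2]. We know of no result on its decidability for pIMCs.

In this paper, we ask: *if a pIMC is equivalent to some IMC, how large must that IMC be, and can its existence be decided?* We make three contributions.

First, under the once-and-for-all semantics, parameters save nothing. If an equivalent IMC exists, there is one that is no larger than the pIMC. Its existence is decidable, and so is entailment (Theorem 1).

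Second, under the at-every-step semantics, the saving exceeds every computable function (Theorem 2). This result uses IMCs whose intervals may have open ends, as allowed in [1] and studied in [3,17]. The pIMCs need only one parameter, affine endpoints and some open ends. Alternatively, they can be written in the syntax of [1], with closed intervals and rational functions of two parameters.

Third, under the at-every-step semantics, entailment, equivalence and the existence of an equivalent IMC are undecidable even for one parameter, affine endpoints and closed intervals (Theorem 3). For this last class, we leave the question of size open.

Several ingredients are classical. Non-recursive trade-offs go back to Meyer and Fischer [12], and we follow Hartmanis [7] in deriving them from invalid computations. Guessing a data value that exposes an error is how universality is shown undecidable for register and variable automata [6,14]. Exponential encodings of counters, and encodings that tolerate perturbation, appear in work on hybrid automata [9,10]. Bisimulation quotients of interval models are studied in [8]. The difficulty specific to our setting arises in Theorem 3. Closed intervals cannot single out a branch of arbitrarily small probability, and one parameter value must serve all branches at once.

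Proofs are given in the Appendix.

## 2 Background

**Markov chains.** A Markov chain (MC) $\mathcal M=(T,t_0,\mu,V)$ has a finite set of states $T$, an initial state $t_0$, and a distribution $\mu(t)$ on $T$ and a label $V(t)$ for each state $t$. A *bisimulation* is an equivalence relation whose related states have the same label and give the same probability to each class. Two MCs are bisimilar if some bisimulation of their disjoint union relates their initial states. Their reachable parts then have isomorphic quotients by bisimilarity.

**Interval Markov chains.** An IMC $\mathcal I=(S,s_0,P,V)$ gives an interval $P(s,s')\subseteq[0,1]$ to each pair of states. Endpoints are real, and each end may be open or closed. Intervals that we do not mention are $[0,0]$.

In a pIMC, endpoints are rational functions, with rational coefficients, of parameters ranging over $[0,1]$. Each valuation at which all endpoints are defined yields an IMC, called an *instance*. As in [1], an interval whose endpoints $l,u$ violate $0\le l\le u\le1$ is empty. A pIMC is *closed* if all its ends are closed, and *affine* if all its endpoints are affine functions.

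The size $|\mathcal P|$ is the number of states plus the number of transitions other than $[0,0]$ and $\emptyset$. We write $\|\mathcal P\|$ for the length of a binary description of $\mathcal P$, coefficients included.

**Semantics.** Under the once-and-for-all semantics, $\mathcal M$ implements $\mathcal I$ if they have the same states, initial state and labels, and $\mu(s)(s')\in P(s,s')$ for all reachable $s$ and all $s'$.

For the at-every-step semantics, a *plan* for $(t,s)$ is a function $\pi:T\times S\to[0,1]$ such that
$$\sum_{s'}\pi(t',s')=\mu(t)(t')\ \text{ for all } t',\qquad \sum_{t'}\pi(t',s')\in P(s,s')\ \text{ for all } s'.$$
This is the correspondence function of [1,11] multiplied by $\mu(t)$. A relation $R\subseteq T\times S$ is a *satisfaction relation* if each of its pairs has equal labels and a plan supported on $R$. We write $t\models s$ for the largest such relation, and $\mathcal M$ implements $\mathcal I$ if $t_0\models s_0$. By maximality,
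$$t\models s\iff t,s\text{ have equal labels and a plan supported on}\models. \tag{FP}$$

Under either semantics, an MC implements a pIMC if it implements one of its instances.

**Entailment.** Following [1], $\mathcal P_1\sqsubseteq\mathcal P_2$ means that every implementation of $\mathcal P_1$ is bisimilar to an implementation of $\mathcal P_2$. Equivalence, written $\equiv$, is entailment in both directions. Both sides always carry the same semantics. Under the at-every-step semantics, entailment is simply inclusion of the sets of implementations (Appendix A).

*Example 1.* Suppose the initial state leads to two differently labelled absorbing states, with intervals $[p/2,p/2]$ and $[0,1]$. Under either semantics, this pIMC is equivalent to the IMC with intervals $[0,1/2]$ and $[0,1]$.

**Counter machines.** A two-counter machine $\mathcal C$ has finitely many rules $r=(\ell,\zeta,d,\ell')$. Here $\ell,\ell'$ are locations, $\zeta\in\{0,+\}^2$ is a test, and $d\in\{-1,0,1\}^2$ is an update, with $d_i\ge0$ when $\zeta_i=0$. A rule is *initial* if it leaves the initial location and has $\zeta=(0,0)$. It is *final* if it enters the halting location, which no rule leaves. We assume that initial rules exist and are not final. The machine is *deterministic* if it has at most one rule for each $(\ell,\zeta)$.

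A rule *follows* $r$ if it starts where $r$ ends. A *control path* is a sequence $r_0r_1\cdots$ in which $r_0$ is initial and each rule follows the previous one. Its counter vectors are $c_j=d(r_0)+\dots+d(r_{j-1})$. It is a *run* if $\zeta_i(r_j)=0\iff c_{j,i}=0$ for all $i,j$. A run is *halting* if it ends with a final rule.

We use the following standard results.

- The first-order theory of the real field is decidable [18].
- Two-counter machines simulate programs with any number of counters, and halting of deterministic machines is $\Sigma^0_1$-complete [13]. By making the simulated program count its steps, we may assume that an infinite run has unbounded counters.
- Deciding whether a Turing machine halts on only finitely many inputs is $\Sigma^0_2$-complete [16].

## 3 Once-and-for-all Semantics

Equivalence is taken modulo bisimilarity, so an IMC equivalent to a pIMC may have a quite different graph. However, an IMC makes independent choices in different states. If two distinct states are bisimilar in a generic implementation, then neither has any choice that matters, and they can be merged.

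**Lemma 1.** *Under the once-and-for-all semantics, let $\mathcal I$ be an IMC with at least one implementation. There are an implementation $\mathcal M^*$ of $\mathcal I$ and an IMC $\mathcal I'\equiv\mathcal I$ such that $\mathcal I'$ has the same graph as the bisimilarity quotient of the reachable part of $\mathcal M^*$.*

Any pIMC equivalent to $\mathcal I$ must be large enough to produce $\mathcal M^*$ up to bisimilarity. This gives our first theorem.

**Theorem 1.** *Under the once-and-for-all semantics, a pIMC $\mathcal P$ that is equivalent to some IMC is equivalent to an IMC of size at most $|\mathcal P|$. Entailment, equivalence and the existence of an equivalent IMC are decidable.*

## 4 At-every-step Semantics

Sections 4 and 5 use the at-every-step semantics. We first show how a pIMC can search an MC for a pattern. We then use it to search for errors in the runs of a counter machine.

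### 4.1 Encoding Words in Markov Chains

**Definition 1 (Frame).** The IMC $\mathcal U_k$ has states $u_{\rm f}$ (initial), $u_{\rm d}$ and $e_1,\dots,e_k$, labelled *fork*, *data* and $1,\dots,k$. The transitions $u_{\rm f}\to u_{\rm d}$, $u_{\rm d}\to u_{\rm f}$ and $u_{\rm d}\to e_i$ carry $[0,1]$. Each $e_i$ has a loop $[1,1]$. An MC is *framed* if it implements $\mathcal U_k$.

In a framed MC, the *letter* of a data state is the vector in $[0,1]^k$ of its probabilities of moving to the labels $1,\dots,k$. Its remaining probability goes to forks. A *history* is a path of positive-probability transitions that starts in the initial state and visits only forks and data states. Its *word* is its sequence of letters.

A finite word is *complete* if the coordinates of its last letter sum to $1$ and those of each other letter sum to less than $1$. A maximal history is either infinite or has a complete word. For a complete word $w$, the *line* $\mathcal L_w$ is the framed MC whose only maximal history has word $w$. It has one fork and one data state per letter, and $k$ absorbing states.

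Given an IMC, the *type* of $w$ is the set of its states that are satisfied by the initial state of $\mathcal L_w$.

**Lemma 2.** *Let $w,w'$ be complete words of the same type for an IMC $\mathcal I$, and let $uw$ be complete. Then $\mathcal L_{uw}$ implements $\mathcal I$ iff $\mathcal L_{uw'}$ does.*

**Definition 2 (Monitor).** A *box* is a product of $k$ intervals that may depend on a parameter $p$. A *monitor* is a nondeterministic automaton with a finite set of states $Q$, distinct states $q_0,\top\in Q$, and finitely many transitions $(q,B,q')$, where $q\ne\top$ and $B$ is a box. It has a further state $q_*$ with transitions $(q_0,[0,1]^k,q_*)$ and $(q_*,[0,1]^k,q_*)$.

For a given value of $p$, a transition reads any letter of its box. A word is *flagged at $p$* if some prefix leads from $q_0$ to $\top$.

We describe monitors by finite lists of *patterns*. A pattern asks that the first letter, or some letter, lie in a box $B$. It may also ask that the next letter, or some later letter, lie in a box $B'$. With at most one further state per pattern, looping on $[0,1]^k$ in the "later" case, we obtain a monitor that flags exactly the words containing a listed pattern.

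To turn a monitor into a pIMC, start from $\mathcal U_k$ and identify $\top$ with $u_{\rm f}$. Add a fork state for each $q\ne\top$ and a data state for each transition $\tau$. The initial state is $q_0$, and the new intervals are as follows.

- The state $q$ leads to each $\tau$ leaving $q$ with $[0,1]$, and to $u_{\rm d}$ with $H$.
- The state $\tau=(q,B,q')$ leads to $e_i$ with the $i$-th interval of $B$, and to $u_{\rm f}$ with $[0,1]$. If $q'\ne\top$, it also leads to $q'$ with $G$.

The *open translation* uses $G=(0,1]$ and $H=[0,1)$. The *translation with threshold $\theta$* uses $G=[\theta,1]$ and $H=[0,1-\theta]$. In both cases all implementations are framed.

**Lemma 3.** *Fix a value of $p$ and a framed MC, and consider its reachable states.*

*(a) A fork satisfies $q\ne\top$ iff the total probability of its successors that satisfy some transition leaving $q$ lies in $G$.*

*(b) A data state satisfies $(q,B,q')$ iff its letter lies in $B$ and, unless $q'=\top$, the total probability of its successors that satisfy $q'$ lies in $G$.*

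*(c) If $0\notin G$ and $t_0\models q_0$, then some history is infinite or has a word flagged at $p$. For the open translation, the converse also holds.*

### 4.2 Succinctness

Let $\mathcal C$ be a two-counter machine. Take $k=3$ and write letters as $(z,x_1,x_2)$. Give the rules distinct rational names $\gamma_r\in(0,1/4]$, and put
$$B_r=\{\gamma_r\}\times Z_{\zeta_1(r)}\times Z_{\zeta_2(r)},\qquad Z_0=\{1/4\},\qquad Z_+=(0,1/4).$$
The *code* of a halting run $r_0\cdots r_N$ consists of the letters $(\gamma_{r_j},2^{-c_{j,1}}/4,2^{-c_{j,2}}/4)$ for $0\le j\le N$, followed by $\sharp=(1,0,0)$.

Let $\mathcal P_{\mathcal C}$ be the open translation of the following patterns, taken for all rules $r$ and all $i\in\{1,2\}$.

**(1)** The first letter lies in no $B_{r'}$ with $r'$ initial.

**(2)** A letter lies in $B_r$. If $r$ is final, the next letter is not $\sharp$. Otherwise, the next letter lies in no $B_{r'}$ with $r'$ following $r$.

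**(3)** For $r$ not final, a letter has $z=\gamma_r$ and $x_i=p/4$, and the next letter has $x_i\ne2^{-d_i(r)}p/4$.

Each item is a finite list of patterns, since finite unions of constant boxes are closed under complement. Patterns (1) and (2) detect errors in the control flow. Pattern (3) uses the parameter to guess a counter value that is updated wrongly.

Let $\mathrm{Val}(\mathcal C)$ be the set of vectors $c_0,\dots,c_N$ taken over all halting runs $r_0\cdots r_N$.

**Proposition 1.** *$\mathcal P_{\mathcal C}$ is equivalent to an IMC iff $\mathrm{Val}(\mathcal C)$ is finite. If an equivalent IMC has $n$ states, then $|\mathrm{Val}(\mathcal C)|\le2^n$.*

**Theorem 2.** *Consider the at-every-step semantics, and allow open ends in IMCs. The following statements hold for affine pIMCs with one parameter and open ends allowed. They also hold for closed pIMCs whose endpoints are rational functions of two parameters.*

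- *For every computable $g:\mathbb N\to\mathbb N$, some $\mathcal P$ in the class has an equivalent IMC, but has none with at most $g(\|\mathcal P\|)$ states.*
- *The existence of an equivalent IMC is $\Sigma^0_2$-hard. In particular, neither it nor its negation is semi-decidable.*

The bound is stated in terms of $\|\mathcal P\|$, so the gap does not come from hiding large numbers in the coefficients.

## 5 Closed Intervals

The open translation can follow an error along a branch of arbitrarily small probability. With closed intervals we must use a threshold instead, and this raises three problems.

First, a constant threshold can be defeated by branching into many faulty lines, each flagged at different values of $p$. We therefore make the threshold proportional to $p$ and detect all errors on a geometric grid of values, over which the thresholds have a small sum.

Second, this threshold vanishes at $p=0$. We therefore let the MC declare a *floor* below which $p$ may not go. Different branches may declare different floors, and the initial state enforces a median of them.

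Third, a grid allows only approximate comparisons, whose errors could accumulate along a run. We prevent this by requiring any two stored values of a counter to be either close or far apart.

Let $\mathcal C$ be a deterministic machine whose run, if infinite, has unbounded counters. Take $k=4$ and write letters as $(z,x_1,x_2,f)$, where $f$ is the floor. Put $K=256$ and $\eta=K^{-2}$. A counter value $c$ will be stored as roughly $\eta K^{-c}$.

Choose nonempty open intervals $O_r\subseteq(0,1/8)$ with rational endpoints and disjoint closures. A letter has *kind $r$* if $z$ lies in the closure of $O_r$. It is a *rule letter* if $z\le1/8$. In this section we put
$$B_r=O_r\times Z_{\zeta_1(r)}\times Z_{\zeta_2(r)}\times[0,1/8),\qquad B_\sharp=(1/2,1]\times[0,1]^3,$$
where $Z_0=(\eta/2,2\eta)$ and $Z_+=[0,\eta/8)$.

An earlier letter with $x_i=a$ and a later letter with $x_i=a'$ *pass the test* $R_i[\lambda,\nu]$ if
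$$a\in[p/2,p]\quad\text{and}\quad a'\in[\lambda p/2,\nu p].$$
When $\nu=\infty$, the endpoint $\nu p$ is replaced by $1$. The patterns, for all $r$ and $i$, are as follows.

**(4)** The first letter lies in no $B_{r'}$ with $r'$ initial.

**(5)** A letter has kind $r$. If $r$ is final, the next letter is not in $B_\sharp$. Otherwise, the next letter lies in no $B_{r'}$ with $r'$ following $r$.

**(6)** The first letter has $f\ge p$, and some rule letter, possibly the first, has $x_i\le p$.

**(7)** For $r$ not final, a letter of kind $r$ and the next letter pass $R_i[0,K^{-d_i(r)}/4]$ or $R_i[4K^{-d_i(r)},\infty]$.

**(8)** A rule letter and some later rule letter pass $R_i[4,64]$ or $R_i[1/64,1/4]$.

The boxes $B_r$ and $B_\sharp$ are open in $[0,1]^4$, so all these patterns can be written with closed boxes. Pattern (6) keeps stored values above the floor. Pattern (7) checks updates approximately, and Pattern (8) prevents drift.

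Translate the resulting monitor with threshold $\theta(p)=p/(4|Q|)$, and add two states.

- A data state $s_{\rm low}$ has the same transitions as $u_{\rm d}$, except that its interval to $e_4$ is $[0,p]$. Thus it tests $f\le p$.
- A new initial fork state leads to $s_{\rm low}$ with $[1/2,1/2]$, to each transition leaving $q_0$ with $[0,1]$, and to $u_{\rm d}$ with $[0,1/2-\theta(p)]$.

We call the result $\overline{\mathcal P}_{\mathcal C}$. It is closed and affine, and has one parameter.

**Proposition 2.** *If $\mathcal C$ does not halt, then $\overline{\mathcal P}_{\mathcal C}\equiv\mathcal U_4$. If $\mathcal C$ halts, then $\mathcal U_4\not\sqsubseteq\overline{\mathcal P}_{\mathcal C}$, and $\overline{\mathcal P}_{\mathcal C}$ is equivalent to no IMC.*

**Theorem 3.** *Under the at-every-step semantics, entailment and equivalence of pIMCs are $\Pi^0_1$-complete. Hardness already holds for the questions $\mathcal U_4\sqsubseteq\mathcal P$ and $\mathcal U_4\equiv\mathcal P$, where $\mathcal U_4$ is the fixed six-state IMC and $\mathcal P$ is closed and affine with one parameter. For such $\mathcal P$, the existence of an equivalent IMC is $\Pi^0_1$-hard, whether or not that IMC is required to be closed.*

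## 6 Conclusion and future work

The two semantics agree on extremal reachability probabilities, but they differ sharply on the cost of removing parameters. Under the once-and-for-all semantics, removal is free whenever it is possible. Under the at-every-step semantics, its possibility is undecidable, and with open ends its cost has no computable bound.

We have not determined this cost for closed affine pIMCs. Theorem 3 gives no lower bound, because the equivalent IMC in its proof, when there is one, has six states. It would also be useful to identify classes of pIMCs for which at-every-step entailment is decidable.

## A Complements to Section 2

We check that $\models$ is invariant under bisimilarity, so that at-every-step entailment is inclusion. Work in the disjoint union of the two MCs. Let $\hat t$ be bisimilar to $t$, and let $t\models s$ with plan $\pi$. For each bisimilarity class $X$ and each $t'\in X$, put
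$$\hat\pi(t',s')=\frac{\mu(\hat t)(t')}{\mu(t)(X)}\sum_{t''\in X}\pi(t'',s'),$$
with value $0$ if $\mu(t)(X)=0$. The row sums of $\hat\pi$ are given by $\mu(\hat t)$. Its column sums are those of $\pi$, because $\mu(\hat t)(X)=\mu(t)(X)$. If $\hat\pi(t',s')>0$, then $t'$ is bisimilar to a state that satisfies $s'$. Hence bisimilarity composed with $\models$ is a satisfaction relation.

## B Complements to Section 3

**Proof of Lemma 1.** Call a set $C$ of states *viable* if every $s\in C$ has a distribution that respects its intervals and is supported in $C$. Unions of viable sets are viable, and the reachable states of an implementation form a viable set. The largest viable set $C$ therefore contains $s_0$.

For $s\in C$, let $D(s)$ be the set of distributions that respect the intervals of $s$ and are supported in $C$. This set is nonempty and convex, and is defined by one interval per successor. Let $S^*$ be the set of states reachable from $s_0$ along edges $(s,s')$ to which some member of $D(s)$ gives positive probability. Up to unreachable states, the implementations of $\mathcal I$ are exactly the points of the convex set
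$$\Omega=\prod_{s\in S^*}D(s).$$

For each label-respecting equivalence relation on $S^*$, being a bisimulation is a system of linear equations in the transition probabilities. The vanishing of a given transition is another such system. A nonempty convex set cannot be covered by finitely many affine subspaces none of which contains it. Hence some $\mathcal M^*\in\Omega$ satisfies only those of these systems that hold throughout $\Omega$. All of $S^*$ is reachable in $\mathcal M^*$, and the bisimilarity $E$ of $\mathcal M^*$ is a bisimulation of every point of $\Omega$.

For a class $X$ of $E$ and a state $s\in X$, let $\bar D(X)$ be the set of distributions on classes induced by $D(s)$. If $X$ contains another state $s'$, the distributions at $s$ and $s'$ can be chosen independently, yet always induce the same distribution on classes. In that case $\bar D(X)$ is a singleton that does not depend on $s$. It follows that the quotients by $E$ of the points of $\Omega$ are exactly the points of $\prod_X\bar D(X)$.

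Define $\mathcal I'$ on the classes by the intervals
$$J(X,Y)=\{\delta(Y):\delta\in D(s)\},\qquad s\in X.$$
Every member of $\bar D(X)$ respects these intervals. Conversely, let a distribution $\sigma$ on classes respect them. For each $Y$, choose $\delta_Y\in D(s)$ with $\delta_Y(Y)=\sigma(Y)$. The function that agrees with $\delta_Y$ on each $Y$ has total mass $1$ and respects the intervals defining $D(s)$. It therefore lies in $D(s)$, so $\sigma\in\bar D(X)$. This proves $\mathcal I'\equiv\mathcal I$.

Finally, by the choice of $\mathcal M^*$, we have $J(X,Y)\ne[0,0]$ iff $\mathcal M^*/E$ has a transition from $X$ to $Y$. ∎

**Proof of Theorem 1.** Let $\mathcal P\equiv\mathcal I$. If they have no implementation, take the IMC with one state and no transition.

Otherwise, apply Lemma 1. The chain $\mathcal M^*$ is bisimilar to an implementation $\mathcal M$ of $\mathcal P$. Each state and transition of their common quotient is the image of a reachable state or transition of $\mathcal M$, and each of these is counted in $|\mathcal P|$. Thus $|\mathcal I'|\le|\mathcal P|$.

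For fixed sets of states, implementation and bisimilarity are first-order conditions on the probabilities and endpoints. One quantifies over parameter values, and takes finite disjunctions over sets of reachable states and over equivalence relations. Entailment is therefore a first-order sentence over the reals.

The existence of an equivalent IMC of size at most $|\mathcal P|$ is also such a sentence. There are finitely many choices of graph, of labels from $\mathcal P$ and of open or closed ends, and the endpoints are quantified existentially. Decidability follows from [18]. ∎

## C Complements to Section 4

### C.1 Encoding Words in Markov Chains

**Proof of Lemma 2.** By (FP), the set of IMC states satisfied by $t$ is determined by the label of $t$, its transition probabilities, and the sets satisfied by its successors. These sets agree in the two lines at the absorbing states, and at the forks that begin $w$ and $w'$. By backward induction along $u$, they agree at the initial states. ∎

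**Proof of Lemma 3.** Every reachable state satisfies the state of $\mathcal U_k$ that has its label.

A plan for $q$ sends some mass to transitions leaving $q$, and the rest to $u_{\rm d}$. The second mass lies in $H$ exactly when the first lies in $G$. Since $G$ is upward closed in $[0,1]$, (a) follows from (FP).

A plan for $(q,B,q')$ must send all mass with label $i$ to $e_i$. This is allowed exactly when the letter lies in $B$. Any fork mass not sent to $q'$ can go to $u_{\rm f}$. This gives (b).

For (c), start from $t_0\models q_0$ and apply (a) and (b) alternately. Since $0\notin G$, this extends a history and a matching path of the monitor, either forever or until $\top$ is reached.

Conversely, a history with a flagged word has a prefix matching a path to $\top$. An infinite history matches the path that stays in $q_*$. Take the matched pairs, together with the pairs that relate reachable states to $\mathcal U_k$. For the open translation, they form a satisfaction relation: send the mass of the next matched state to its partner, and all other mass to $\mathcal U_k$. ∎

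### C.2 Succinctness

**Proof of Proposition 1.** We first show that a complete word is flagged at no $p$ iff it is the code of a halting run. A code contains none of Patterns (1)–(3).

Conversely, let a complete word be flagged at no $p$. A letter of $B_r$ has sum at most $3/4$, so it cannot be last, whereas $\sharp$ must be last. By (1) and (2), the word consists of letters in $B_{r_0},\dots,B_{r_N}$ followed by $\sharp$, where $r_0\cdots r_N$ is a control path and $r_N$ is final.

Write $x_{j,i}$ for the coordinate $x_i$ of letter $j$. We have $x_{0,i}=1/4$. Applying (3) at $p=4x_{j,i}$ gives, by induction,
$$x_{j,i}=2^{-c_{j,i}}/4\qquad(0\le j\le N).$$
Membership in $B_{r_j}$ now says that $\zeta_i(r_j)=0$ iff $c_{j,i}=0$. The word is therefore the code of a halting run.

By Lemma 3(c), the implementations of $\mathcal P_{\mathcal C}$ are thus the framed MCs that have a maximal history whose word is not a code.

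*Lower bound.* Let $\mathcal I\equiv\mathcal P_{\mathcal C}$ have $n$ states. For each $c\in\mathrm{Val}(\mathcal C)$, choose a code $u_cw_c$ in which the first letter of $w_c$ stores $c$. Suppose that $w_c$ and $w_{c'}$ have the same type. The line of $u_cw_c$ does not implement $\mathcal I$, so by Lemma 2 neither does the line of $u_cw_{c'}$. Hence $u_cw_{c'}$ is a code. The updates named in $u_c$ sum to $c$, so $c'=c$. There are at most $2^n$ types, which gives $|\mathrm{Val}(\mathcal C)|\le2^n$.

*Existence.* Suppose that all coordinates in $\mathrm{Val}(\mathcal C)$ are at most $b$. Replace (3) by its instances at $p=2^{-c}$ for $c=0,\dots,b$. Add the patterns "some letter has $z=\gamma_r$ and $x_i<2^{-b}/4$", for all $r$ and $i$.

Codes are still not flagged. In an unflagged complete word, every $x_{j,i}$ with $j\le N$ lies in $[2^{-b}/4,1/4]$, so the induction above uses only the retained values of $p$. The new monitor therefore flags exactly the complete words that are not codes. It has no parameter. By Lemma 3(c), its open translation is an IMC equivalent to $\mathcal P_{\mathcal C}$. ∎

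**Proof of Theorem 2.** The pIMC $\mathcal P_{\mathcal C}$ is affine, has one parameter, and is computable from $\mathcal C$.

Suppose that a computable $g$ violates the first statement. If a deterministic machine $\mathcal C$ halts, Proposition 1 gives $|\mathrm{Val}(\mathcal C)|\le2^{g(\|\mathcal P_{\mathcal C}\|)}$. A deterministic halting run never repeats a pair $(r_j,c_j)$. Its length is therefore at most this bound times the number of rules. This would decide halting, a contradiction.

For the second statement, take a Turing machine. Build a two-counter machine that first chooses a number $n$ by counting up, and then deterministically simulates the Turing machine on input $n$. It has one halting run for each input $n$ on which the Turing machine halts, and a counter reaches at least $n$ in that run. Thus $\mathrm{Val}(\mathcal C)$ is finite iff there are finitely many such inputs. Proposition 1 gives $\Sigma^0_2$-hardness.

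It remains to compute a closed two-parameter pIMC equivalent to $\mathcal P_{\mathcal C}$. With new parameters $a$ and $b$, put
$$p=\frac a{a+b},\qquad\varepsilon=a+b.$$
Replace each open lower endpoint $l$ by the closed endpoint $l+\varepsilon$, and each open upper endpoint $u$ by the closed endpoint $u-\varepsilon$.

Whenever the new endpoints are defined, we have $\varepsilon>0$ and $p\in[0,1]$. All endpoints of $\mathcal P_{\mathcal C}$ then lie in $[0,1]$, so each new interval is contained in the old one. Hence no implementation is gained.

Conversely, an implementation of $\mathcal P_{\mathcal C}$ at a value $p$ is witnessed by finitely many plans. Their column sums are at positive distance from the corresponding open ends. Choose $\varepsilon\in(0,1]$ below all these distances, and set $a=\varepsilon p$ and $b=\varepsilon(1-p)$. The same plans remain valid, so no implementation is lost. ∎

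## D Complements to Section 5

We use two properties of the tests $R_i[\lambda,\nu]$ that occur in (7) and (8).

- **(T1)** If the test is passed at some $p>0$, then $a'/a\in[\lambda/2,2\nu]$.
- **(T2)** If $0<a<2\eta$ and $a'/a\in[\lambda,\nu]$, then the test is passed at every $p\in[a,2a]$.

Both follow from $p/2\le a\le p$. In (T2) the endpoints lie in $[0,1]$, because $\lambda p/2\le a'$ and, for finite $\nu$, $\nu p<64\cdot4\eta<1$.

### D.1 Machines That Do Not Halt

For $m\in(0,1]$, let $\Gamma_m=\{m,2m,4m,\dots\}\cap[0,1]$. A nonempty finite word is *$m$-clean* if its first letter has $f\ge m$ and it is flagged at no $p\in\Gamma_m$.

**Lemma 4.** *Suppose that $\mathcal C$ does not halt, and fix $m\in(0,1]$. The $m$-clean words have bounded length, and each of their letters has sum less than $1/2$.*

*Proof.* By (4) and (5), a clean word begins with letters in $B_{r_0},\dots,B_{r_N}$ for a control path $r_0\cdots r_N$, where either $r_N$ is final or these letters are the whole word. Each of them has sum less than $1/4+4\eta<1/2$.

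Fix a counter $i$. Write $a_j$ for the coordinate $x_i$ of letter $j$, and $c_j$ for $c_{j,i}$. Pattern (6) at $p=m$ gives $a_j>m$. Since also $a_j<2\eta$, the grid $\Gamma_m$ meets $[a_j,2a_j]$. By (T2), the absence of Patterns (7) and (8) gives, for $j<j'\le N$,
$$\frac14<\frac{a_{j+1}}{a_j}\,K^{c_{j+1}-c_j}<4, \tag{i}$$
$$\frac{a_{j'}}{a_j}\in\Big(\frac1{64},64\Big)\ \Longrightarrow\ \frac{a_{j'}}{a_j}\in\Big(\frac14,4\Big). \tag{ii}$$

We claim that, for $j\le j'\le N$,
$$c_j=c_{j'}\ \Longrightarrow\ a_{j'}/a_j\in(1/4,4). \tag{iii}$$
We use induction on $j'-j$. The case $j'=j$ is trivial, and the case $j'=j+1$ is (i). If some index strictly between $j$ and $j'$ has the same counter value, the induction hypothesis puts the ratio in $(1/16,16)$. Otherwise the counter stays strictly on one side of $c_j$ between $j$ and $j'$. Then $c_{j+1}=c_{j'-1}$, and the first and last updates are opposite. Two applications of (i) and one of the induction hypothesis put the ratio in $(1/64,64)$. In both cases, (ii) completes the step.

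If $c_j=0$, then (iii) gives $a_j>a_0/4>\eta/8$. Thus $a_j\notin Z_+$, so $\zeta_i(r_j)=0$. In particular, the counter never becomes negative.

Now let $c_j=c>0$. For $0\le e\le c$, let $j_e$ be the first index with counter value $e$. For $e\ge1$, the index $j_e-1$ has value $e-1$. By (i) and (iii),
$$a_{j_e}<\frac4K\,a_{j_e-1}<\frac{16}K\,a_{j_{e-1}}=\frac{a_{j_{e-1}}}{16}.$$
One more use of (iii) gives
$$m<a_j<4\cdot16^{-c}a_0<8\eta\cdot16^{-c}\le\eta/2.$$
Thus $a_j\notin Z_0$, so $\zeta_i(r_j)=+$.

We have shown that $r_0\cdots r_N$ is a run. Since $\mathcal C$ does not halt, $r_N$ is not final, and these letters are the whole word. The last display bounds the counters in terms of $m$. The unique maximal run of $\mathcal C$ is finite or has unbounded counters, so $N$ is bounded in terms of $m$. ∎

Different branches of an MC may be flagged at different points of the grid. The next lemma finds one parameter value that works for the whole MC.

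**Lemma 5.** *If $\mathcal C$ does not halt, every framed MC implements $\overline{\mathcal P}_{\mathcal C}$.*

*Proof.* Let $m$ be a median of $f$ under $\mu(t_0)$. Write $\mu(t_0)=\mu^-+\mu^+$, where both parts have mass $1/2$, $\mu^-$ is supported on states with $f\le m$, and $\mu^+$ is supported on states with $f\ge m$.

If $m=0$, take $p=0$, and send $\mu^-$ to $s_{\rm low}$ and $\mu^+$ to $u_{\rm d}$. This is a valid plan, so assume $m>0$.

Call the elements of $\Gamma_m\times Q$ *colours*. Since $\sum_{p\in\Gamma_m}p\le2$, the sum of $\theta(p)$ over all colours $(p,q)$ is at most $1/2$. Hence:

> (∗) If a mass of at least $1/2$ is divided among the colours, some colour $(p,q)$ receives at least $\theta(p)$.

The *past* of a finite history is the word of that history with its last state removed. A finite history is *live* if it has at least two states, its second state has $f\ge m$, and its past is flagged at no $p\in\Gamma_m$. By Lemma 4, live histories have bounded length.

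A colour $(p,q)$ *suits* a live history ending in $t$ if both of the following hold at the value $p$.

- Its past leads the monitor from $q_0$ to $q$. This forces $q\ne\top$.
- The state $t$ satisfies $q$ if it is a fork, and satisfies some transition leaving $q$ if it is a data state.

We show that every live history $h$ has a suitable colour, by induction from the longest histories to the shortest. Let $t$ be the last state of $h$.

*Case 1: $t$ is a fork.* All one-step extensions of $h$ are live and have the same past as $h$. Choose a suitable colour for each. By (∗), successors of total probability at least $\theta(p)$ share some colour $(p,q)$. By Lemma 3(a), this colour suits $h$.

*Case 2: $t$ is a data state, and the word of $h$ is flagged at some $p\in\Gamma_m$.* The past is not flagged, so the monitor reaches $\top$ on the letter of $t$, by a transition $(q,B,\top)$. By Lemma 3(b), the colour $(p,q)$ suits $h$.

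*Case 3: $t$ is a data state, and the word of $h$ is $m$-clean.* By Lemma 4, $t$ moves to forks with probability more than $1/2$. The corresponding extensions are live, and we choose a suitable colour for each. By (∗), successors of total probability at least $\theta(p)$ share some colour $(p,q')$. At this value of $p$, the word of $h$ leads from $q_0$ to $q'$. Let $(q,B,q')$ be the last transition of such a path. By Lemma 3(b), $t$ satisfies this transition, so $(p,q)$ suits $h$.

Finally, each state in the support of $\mu^+$ ends a live history with empty past. Choose a suitable colour for each. By (∗), some colour $(p,q_0)$ has $\mu^+$-mass at least $\theta(p)$. Fix this $p$. Send that mass to the transitions leaving $q_0$ that its states satisfy, and send the rest of $\mu^+$ to $u_{\rm d}$. Send $\mu^-$ to $s_{\rm low}$, which is allowed because $m\le p$. This is a plan for the initial state of $\overline{\mathcal P}_{\mathcal C}$. ∎

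### D.2 Machines That Halt

Let $r_0\cdots r_N$ be the halting run, so that $N\ge1$, and choose $\gamma_r\in O_r$. For $\varphi\in(0,\eta]$ and $\rho\in(1/2,1]$, let $w(\varphi,\rho)$ be the complete word
$$(\gamma_{r_0},\eta,\eta,\varphi),\quad\big(\gamma_{r_j},\rho\eta K^{-c_{j,1}},\rho\eta K^{-c_{j,2}},0\big)_{j=1,\dots,N},\quad(1,0,0,0).$$
Let $\xi$ be the least value of $\eta K^{-c_{j,i}}$ over $1\le j\le N$ and $i\in\{1,2\}$.

**Lemma 6.** *The line of $w(\varphi,\rho)$ implements $\overline{\mathcal P}_{\mathcal C}$ iff $\varphi\ge\rho\xi$.*

*Proof.* Let $p>0$. Letter $j$ lies in $B_{r_j}$ for $j\le N$, and the last letter lies in $B_\sharp$. Hence (4) and (5) do not occur.

For $j<N$, the ratio of consecutive values of $x_i$ is $K^{-d_i(r_j)}$ times a number in $(1/2,1]$. By (T1), Pattern (7) does not occur.

The ratio of a later to an earlier value of $x_i$ in rule letters lies in $(K^e/2,K^e]$ for some integer $e$. These intervals avoid $[2,128]$ and $[1/128,1/2]$. By (T1), Pattern (8) does not occur.

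Only (6) remains. The least value of $x_1$ or $x_2$ in a rule letter is $\rho\xi$, so the word is flagged at $p$ iff $\rho\xi\le p\le\varphi$.

Suppose that the line implements the instance at $p$. Its first data state satisfies $s_{\rm low}$, so $p\ge\varphi>0$. A mass of at least $\theta(p)>0$ goes to transitions leaving $q_0$. By Lemma 3(a) and (c), the word is flagged at $p$. Hence $\varphi\ge\rho\xi$.

Conversely, let $\varphi\ge\rho\xi$ and take $p=\varphi$. The word is flagged at $p$, and every step of the history has probability greater than $1/2\ge\theta(p)$. Apply Lemma 3(a) and (b) backward along a path of the monitor to $\top$. This shows that the first data state satisfies a transition leaving $q_0$. It also satisfies $s_{\rm low}$. Sending half of the initial mass to each gives the required plan. ∎

### D.3 Undecidability

**Proof of Proposition 2.** Every implementation of $\overline{\mathcal P}_{\mathcal C}$ is framed. If $\mathcal C$ does not halt, Lemma 5 therefore gives $\overline{\mathcal P}_{\mathcal C}\equiv\mathcal U_4$.

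If $\mathcal C$ halts, Lemma 6 with $\varphi<\rho\xi$ gives a framed MC that is not an implementation. Suppose that some IMC is equivalent to $\overline{\mathcal P}_{\mathcal C}$. The word $w(\varphi,\rho)$ without its first letter depends only on $\rho$. There are finitely many types, so two values $\rho<\rho'$ give suffixes of the same type. Take $\varphi=\rho\xi$. By Lemma 6, the line of $w(\varphi,\rho)$ is an implementation and the line of $w(\varphi,\rho')$ is not. This contradicts Lemma 2. ∎

**Proof of Theorem 3.** Proposition 2 reduces non-halting to each of the three problems. Since $\mathcal U_4$ is closed, the reduction also works when the equivalent IMC is required to be closed.

For membership in $\Pi^0_1$, enumerate all finite sets of states with an initial state and labels from $\mathcal P_1$. For each, consider the statement that some transition probabilities give an implementation of $\mathcal P_1$ that does not implement $\mathcal P_2$. There are finitely many candidate satisfaction relations, and parameters and plans are tuples of reals. The statement is therefore a first-order sentence over the reals, and is decidable by [18]. Hence $\mathcal P_1\not\sqsubseteq\mathcal P_2$ is semi-decidable, and so is $\mathcal P_1\not\equiv\mathcal P_2$. ∎
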